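\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\eps}{\epsilon}
\newcommand{\Hl}{H_{Lip}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}

\title{A short complexity proof for two trust region algorithms\\ for nonconvex-strongly concave minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
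\maketitle

\begin{abstract}
We give a short, self-contained proof that the MINIMAX-TR and MINIMAX-TRACE algorithms of Yao and Xu reach an $(\eps,\sqrt\eps)$-second order stationary point in $\mathcal O(\eps^{-1.5})$ iterations. One estimate for a single step serves both algorithms, and no part of the convergence theory of TRACE is used. The original statement for MINIMAX-TRACE needs three corrections, each of which we justify by a counterexample.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb R^n}P(x),\qquad P(x):=\max_{y\in\mathbb R^m}f(x,y),
\end{equation}
for a smooth $f$ that is strongly concave in $y$ and need not be convex in $x$. Yao and Xu \cite{YX} introduced two trust region methods for \eqref{problem}. MINIMAX-TR has a fixed radius. MINIMAX-TRACE adapts the radius by the TRACE rules of Curtis, Robinson and Samadi \cite{TRACE}. The main result of \cite{YX} (Theorems 3.2 and 4.15) is that both find an approximate second order stationary point of $P$ in $\mathcal O(\eps^{-1.5})$ iterations.

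Nearly all the work lies in the second method. Its analysis in \cite{YX} passes through eleven lemmas, a global convergence theorem and a first order complexity theorem, and it quotes twelve lemmas of \cite{TRACE}.

\subsection{Contributions}
We replace that analysis by one Taylor estimate, a one-line comparison of steps, one lemma on rejected steps, and a count. The only outside result in the proofs, beyond calculus, is the optimality condition for the trust region subproblem.

Let $s_t$ be the trial step, $\lambda_t$ its multiplier, and $\rho_t$ the decrease in $P$ divided by $\norm{s_t}^3$. The Taylor estimate gives, for a constant $a$,
\[
\lambda_t/\norm{s_t}\le 2(\rho_t+a).
\]
Earlier analyses use such an inequality to show that a large multiplier forces sufficient decrease. We also apply it to the steps that are accepted because they reach the cap $\Delta_t$ on the radius. These steps are long and $P$ is bounded below, so their $\rho_t$ is bounded \emph{above}. Hence $\lambda_t/\norm{s_t}$ has an explicit bound at \emph{every} accepted step, and all accepted steps can be treated alike.

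The proof needs no Cauchy decrease, no bounds on the model gradient or Hessian, no lower bound on the radius, no stabilization of $\Delta_t$, and no separate count of capped steps. Global convergence becomes a consequence of the theorem. Boundedness of $\nabla P$ and compactness of sublevel sets are not assumed.

We obtain Theorem 3.2 of \cite{YX} with the same constants. Theorem 4.15 is false as printed, and we prove it with the following corrections, justified in Section \ref{sec:examples}.
\begin{enumerate}
\item The model must be kept after a rejected step. This is implicit in the lemmas that \cite{YX} takes from \cite{TRACE}. Without it the algorithm can stall forever.
\item The theorem bounds the \emph{number} of nonstationary iterates. It does not bound the index of the last one.
\item The printed count omits the rejected steps at $x_0$. Our count exceeds it by at most an additive constant, and is smaller than it for all small $\eps$.
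\end{enumerate}

\subsection{Related Works}
\textbf{Cubic regularization.} The rate $\eps^{-1.5}$ comes from pairing a decrease of order $\norm s^3$ with a new gradient of order $\norm s^2$. This argument is due to Nesterov and Polyak \cite{NP}, and its adaptive form to Cartis, Gould and Toint \cite{ARC}.

\noindent\textbf{Trust region.} The fixed-radius argument in Section \ref{sec:TR} is due to Ye (see \cite[Section 2.5]{CLR}), and was given for inexact derivatives by Shen et al.\ \cite{Shen}. We include it to cover both algorithms. The two facts in Lemma \ref{lem:reject}, and the idea of counting iterations between accepted steps, come from \cite{TRACE}. The closest streamlined analyses are \cite{CRS} and \cite{CW}. The framework of \cite{CRS} takes the conclusion of Lemma \ref{lem:reject}(ii) as its update rule, and has neither expansions nor a cap. Curtis and Wang \cite{CW} already prove complexity before convergence, but they remove the cap from the algorithm and treat first order stationarity only. Both papers use exact derivatives. Hamad and Hinder \cite{HH} obtain the first order rate with a different radius rule.

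\noindent\textbf{Minimax problem.} Cubic regularization was applied to \eqref{problem} in \cite{Luo,Chen}. Later second order methods include \cite{WX,CXZ,ECRN}. Those papers analyze other algorithms.

\section{Preliminaries}
Norms are Euclidean or spectral. Let $y^*(x)$ be the maximizer of $f(x,\cdot)$. The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
The function $f$ is twice differentiable and $\mu$-strongly concave in $y$. Its gradient is $\ell$-Lipschitz, and each of its four Hessian blocks is $\rho$-Lipschitz, with $\rho>0$. Moreover $P\ge P^*$ for some constant $P^*$.
\end{assumption}

Write $\kappa=\ell/\mu$, $L_H=\rho(1+\kappa)^2$, $\Hl=\rho(1+\kappa)^3$, $D=P(x_0)-P^*$, and
\[
H(x,y)=\big[\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f\big](x,y).
\]

\begin{definition}
A point $x$ is an $(\eps,\sqrt\eps)$-\emph{second order stationary point} (SSP) if $\norm{\nabla P(x)}\le\eps$ and $\nabla^2P(x)\succeq-\sqrt\eps I$.
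\end{definition}

The smoothness of $P$ is known \cite[Propositions 1 and 2]{Chen}. We prove it for completeness.

\begin{lemma}\label{lem:smooth}
We have $\nabla P(x)=\nabla_xf(x,y^*(x))$ and $\nabla^2P(x)=H(x,y^*(x))$. The maps $y^*$, $H$ and $\nabla^2P$ are Lipschitz with constants $\kappa$, $L_H$ and $\Hl$.
\end{lemma}
\begin{proof}
Let $B=-(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$, so that $\norm B\le\kappa$. By the implicit function theorem applied to $\nabla_yf(x,y^*(x))=0$, the map $y^*$ has Jacobian $B(x,y^*(x))$. The chain rule gives both formulas. The block column $J=\binom IB$ satisfies $(\nabla^2f)J=\binom H0$. Hence, for any $z,z'\in\mathbb R^{n+m}$,
\[
H(z)-H(z')=J(z')^\top\big(\nabla^2f(z)-\nabla^2f(z')\big)J(z).
\]
Expanding the four blocks bounds the norm by $\rho(1+\kappa)^2\norm{z-z'}$. Composition with $x\mapsto(x,y^*(x))$ costs one more factor $1+\kappa$.
\end{proof}

Given a vector $g$ and a symmetric matrix $H$, call $(s,\lambda)$ a \emph{pair} for $(g,H)$ if
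\begin{equation}\label{pair}
\lambda\ge0,\qquad (H+\lambda I)s=-g,\qquad H+\lambda I\succeq0.
\end{equation}
Every global minimizer $s$ of $g^\top s+\frac12s^\top Hs$ on $\norm s\le\delta$ has a multiplier $\lambda$ such that $(s,\lambda)$ is a pair, and $\norm s=\delta$ if $\lambda>0$ \cite[Corollary 7.2.2]{CGT}. We call this a \emph{trust region pair of radius $\delta$}.

\begin{lemma}\label{lem:step}
Let $(s,\lambda)$ be a pair for $g=\nabla_xf(x,y)$ and $H=H(x,y)$. Suppose that $\norm s\le u$ and $\norm{y-y^*(x)}\le\min\{C_1u^2/\ell,\ C_2u/L_H\}$. Put
\begin{equation}\label{ab}
a=C_1+C_2/2+\Hl/6,\qquad b=C_1+C_2+\Hl/2.
\end{equation}
Then
\begin{align}
P(x)-P(x+s)&\ge\tfrac12\lambda\norm s^2-au^3,\label{value}\\
\norm{\nabla P(x+s)}&\le\lambda\norm s+bu^2,\label{grad}\\
\nabla^2P(x)&\succeq-(\lambda+C_2u)I.\label{hess}
\end{align}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:smooth}, $\norm{g-\nabla P(x)}\le C_1u^2$ and $\norm{H-\nabla^2P(x)}\le C_2u$. The second bound gives \eqref{hess}. Since $g+\tau Hs=(1-\tau)g-\tau\lambda s$, Taylor's formula gives, for $0\le\tau\le1$,
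\[
\nabla P(x+\tau s)=(1-\tau)g-\tau\lambda s+e(\tau),\qquad
\norm{e(\tau)}\le\big(C_1+C_2\tau+\tfrac12\Hl\tau^2\big)u^2.
\]
Set $\tau=1$ to get \eqref{grad}. For \eqref{value}, take the inner product with $s$, integrate over $\tau$, and use $g^\top s=-s^\top(H+\lambda I)s\le0$.
\end{proof}

\section{The Minimax Trust Region Algorithm}\label{sec:TR}
Both algorithms build their model in the same way. Let $y_{-1}=0$ and $\eta_y=2/(\ell+\mu)$. At iteration $t$, apply the map $y\mapsto y+\eta_y\nabla_yf(x_t,y)$ to $y_{t-1}$ a total of $N_t$ times, and call the result $y_t$. Then set $g_t=\nabla_xf(x_t,y_t)$ and $H_t=H(x_t,y_t)$.

\begin{algo}[MINIMAX-TR \cite{YX}]\label{alg:TR}
Let $r=\sqrt{\eps/\Hl}$. For $t=0,1,\dots$, compute a trust region pair $(s_t,\lambda_t)$ of radius $r$ for $(g_t,H_t)$, and set $x_{t+1}=x_t+s_t$. If $\lambda_t\le\Hl r$, stop and return $x_{t+1}$.
\end{algo}

This is the stopping test of \cite{YX}, where the multiplier is written $\lambda_t\Hl/2$.

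\begin{theorem}\label{thm:TR}
Let $A=\min\{\eps/(12\ell),\ \sqrt{\eps\Hl}/(6L_H)\}$, and suppose that
\[
N_0\ge\kappa\ln\frac{\norm{y_{-1}-y^*(x_0)}}A,\qquad
N_t\ge\kappa\ln\frac{A+\kappa\norm{s_{t-1}}}A\quad(t\ge1).
\]
Then Algorithm \ref{alg:TR} stops at an index $t\le6\sqrt{\Hl}\,D\eps^{-1.5}$, with
\[
\norm{\nabla P(x_{t+1})}\le\tfrac74\eps,\qquad
\nabla^2P(x_{t+1})\succeq-\tfrac{13}6\sqrt{\Hl\eps}\,I.
\]
\end{theorem}
\begin{proof}
The ascent map fixes $y^*(x_t)$, and its Jacobian has norm at most $\frac{\kappa-1}{\kappa+1}\le e^{-1/\kappa}$. Since $y^*$ is $\kappa$-Lipschitz, induction gives $\norm{y_t-y^*(x_t)}\le A$. So Lemma \ref{lem:step} applies with $u=r$, $C_1=\Hl/12$ and $C_2=\Hl/6$, for which $a=\Hl/3$ and $b=3\Hl/4$.

If $\lambda_t>\Hl r$, then $\norm{s_t}=r$, and by \eqref{value} $P$ falls by more than $\Hl r^3/6=\eps^{1.5}/(6\sqrt{\Hl})$. This bounds the stopping index. If $\lambda_t\le\Hl r$, the two conclusions follow from \eqref{grad}, \eqref{hess} and $\norm{\nabla^2P(x_{t+1})-\nabla^2P(x_t)}\le\Hl r$.
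\end{proof}

\section{The Minimax Trust Region Algorithm with Contractions and Expansions}\label{sec:TRACE}
We state Algorithms 2--4 of \cite{YX} as a single procedure. As there, the acceptance test uses exact values of $P$. The parameters satisfy
\[
0<\eta<1,\quad 0<\gamma_C<1<\gamma_E,\quad \gamma_\lambda>1,\quad
0<\slo\le\shi,\quad \sigma_0\ge\slo,\quad 0<\delta_0\le\Delta_0.
\]

\begin{algo}[MINIMAX-TRACE \cite{YX}]\label{alg:TRACE}
For $t=0,1,\dots$, compute a trust region pair $(s_t,\lambda_t)$ of radius $\delta_t$ for $(g_t,H_t)$, and let
\[
\theta_t=\frac{\lambda_t}{\norm{s_t}},\qquad
\rho_t=\frac{P(x_t)-P(x_t+s_t)}{\norm{s_t}^3},\qquad
s(\lambda)=-(H_t+\lambda I)^{-1}g_t\quad(\lambda>\lambda_t).
\]
Then perform one of three updates. Those of $x,\Delta,\sigma$ that are not mentioned stay unchanged.
\begin{itemize}
\item \emph{Acceptance} ($t\in\cA$), if $\rho_t\ge\eta$ and either $\theta_t\le\sigma_t$ or $\norm{s_t}=\Delta_t$. Set
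\begin{gather*}
x_{t+1}=x_t+s_t,\qquad \sigma_{t+1}=\max\{\sigma_t,\theta_t\},\\
\Delta_{t+1}=\max\{\Delta_t,\gamma_E\norm{s_t}\},\qquad
\delta_{t+1}=\min\{\Delta_{t+1},\max\{\delta_t,\gamma_E\norm{s_t}\}\}.
\end{gather*}
\item \emph{Expansion} ($t\in\cE$), if $\rho_t\ge\eta$, $\theta_t>\sigma_t$ and $\norm{s_t}<\Delta_t$. Set $\delta_{t+1}=\min\{\Delta_t,\lambda_t/\sigma_t\}$.
\item \emph{Contraction} ($t\in\cC$), if $\rho_t<\eta$. Choose $\delta_{t+1}$ by (C1) or (C2). Once the next pair has been computed, set $\sigma_{t+1}=\max\{\sigma_t,\theta_{t+1}\}$.
\begin{itemize}
\item[(C1)] If $\theta_t<\slo$, let $\lambda=\lambda_t+(\slo\norm{g_t})^{1/2}$ and $s=s(\lambda)$. If $\lambda/\norm s>\shi$, replace $(s,\lambda)$ by a pair with $\slo\le\lambda/\norm s\le\shi$. Set $\delta_{t+1}=\norm s$.
\item[(C2)] If $\theta_t\ge\slo$, set $\delta_{t+1}=\max\{\norm{s(\gamma_\lambda\lambda_t)},\ \gamma_C\norm{s_t}\}$.
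\end{itemize}
\end{itemize}
\end{algo}

In \cite{YX} the replacement in (C1) is sought among the pairs $(s(\lambda),\lambda)$. Our proof allows any pair. One always exists, since a global minimizer $s$ of $g_t^\top s+\frac12s^\top H_ts+\frac13\shi\norm s^3$ forms a pair with $\lambda=\shi\norm s$ \cite[Theorem 3.1]{ARC}.

\begin{assumption}\label{ass:model}
There are constants $C_1,C_2>0$ such that, for all $t$:
\begin{enumerate}
\item[(1)] $g_t\ne0$ and $\norm{y_t-y^*(x_t)}\le\min\{C_1\norm{s_t}^2/\ell,\ C_2\norm{s_t}/L_H\}$;
\item[(2)] if $t\notin\cA$, then $(g_{t+1},H_{t+1})=(g_t,H_t)$, as happens when $N_{t+1}=0$.
\end{enumerate}
\end{assumption}

Part (1) is \cite[Assumption 4.1]{YX} without the conditions involving its constants $M_1$ and $M_2$. Part (2) is the first correction listed in the introduction.

\begin{lemma}\label{lem:compare}
Let $(s,\lambda)$ and $(s',\lambda')$ be pairs for $(g,H)$, where $g\ne0$. If $\lambda'>\lambda$, then $\norm{s'}<\norm s$. Equivalently, $\norm{s'}\ge\norm s$ implies $\lambda'\le\lambda$.
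\end{lemma}
\begin{proof}
We have $s\ne0$ and $s'=(H+\lambda'I)^{-1}(H+\lambda I)s$, and this symmetric matrix has spectrum in $[0,1)$.
\end{proof}

In particular, pairs whose steps have equal length have equal multipliers. This is all we need to follow the rejected steps. Put $\gamma=\min\{\gamma_\lambda,1/\gamma_C\}>1$ and $\Gamma=\gamma_\lambda/\gamma_C\ge\gamma^2$.

\begin{lemma}\label{lem:reject}
Under Assumption \ref{ass:model}:
\begin{enumerate}
\item[(i)] If $t\notin\cA$, then $t+1\notin\cE$.
\item[(ii)] If $t\in\cC$, then $\slo\le\theta_{t+1}\le\shi$ in case {\rm(C1)}, and $\gamma\theta_t\le\theta_{t+1}\le\Gamma\theta_t$ in case {\rm(C2)}.
\end{enumerate}
\end{lemma}
\begin{proof}
Iterations $t$ and $t+1$ have the same model, so Lemma \ref{lem:compare} applies to all pairs below.

(i) A contraction sets $\sigma_{t+1}\ge\theta_{t+1}$, which excludes an expansion. Suppose that $t$ and $t+1$ are both expansions. Then $\lambda_{t+1}>0$, so $\delta_{t+1}=\norm{s_{t+1}}<\Delta_t$, and therefore $\norm{s_{t+1}}=\lambda_t/\sigma_t>\norm{s_t}$. This gives $\lambda_{t+1}\le\lambda_t$, that is, $\theta_{t+1}\le\sigma_t=\sigma_{t+1}$, a contradiction.

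(ii) In case (C1) the first candidate satisfies $\norm s\le\norm{g_t}/(\lambda-\lambda_t)=(\lambda-\lambda_t)/\slo\le\lambda/\slo$. So the pair finally chosen has $\lambda/\norm s\in[\slo,\shi]$, whether or not it was replaced. Since $\norm{s_{t+1}}\le\norm s$, we have $\lambda_{t+1}\ge\lambda>0$. Hence $\norm{s_{t+1}}=\delta_{t+1}=\norm s$ and $\lambda_{t+1}=\lambda$.

In case (C2) we have $\lambda_t>0$, so $\delta_{t+1}<\norm{s_t}$. Hence $\lambda_{t+1}\ge\lambda_t>0$ and $\norm{s_{t+1}}=\max\{\norm{s(\gamma_\lambda\lambda_t)},\gamma_C\norm{s_t}\}$. It follows that
\[
1\le\frac{\lambda_{t+1}}{\lambda_t}\le\gamma_\lambda,\qquad
1\le\frac{\norm{s_t}}{\norm{s_{t+1}}}\le\frac1{\gamma_C}.
\]
One of the two upper bounds is an equality, according to which term attains the maximum. The product of the two ratios is $\theta_{t+1}/\theta_t$.
\end{proof}

We can now prove the main theorem. With $a,b$ from \eqref{ab}, define
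\[
R=\max\{\slo,\,2(\eta+a)\},\qquad
\smax=\max\{\sigma_0,\ \shi,\ \Gamma R,\ 2(D/\Delta_0^3+a)\},
\]
\[
K_\sigma=\left\lfloor\frac{D(\smax+b)^{3/2}}{\eta\,\eps^{3/2}}\right\rfloor,\qquad
K_{\sigma,2}=\left\lfloor\frac{8D\smax^3}{\eta\,\eps^{3/2}}\right\rfloor,\qquad
K_\cC=1+\left\lfloor\frac{\log(\smax/\slo)}{\log\gamma}\right\rfloor.
\]
Let $\xi_t$ be the smallest eigenvalue of $H_t$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:basic} and \ref{ass:model}, we have $\sigma_t\le\smax$ for all $t$, and for every $\eps>0$,
\begin{equation}\label{count}
\big|\{t:\norm{\nabla P(x_t)}>\eps\ \text{ or }\ \xi_t<-\sqrt\eps/2\}\big|
\le(1+K_\sigma+K_{\sigma,2})(1+K_\cC)=\mathcal O(\eps^{-1.5}).
\end{equation}
If $\norm{y_t-y^*(x_t)}\le\sqrt\eps/(2L_H)$ for all $t$, as in the case $M_2=\sqrt\eps/2$ of \cite{YX}, then $x_t$ is an $(\eps,\sqrt\eps)$-SSP for every $t$ outside this set. Without this condition, the number of $t$ for which $x_t$ is not an $(\eps,\sqrt\eps)$-SSP obeys the same bound, with $(\smax+C_2)^3$ in place of $8\smax^3$.
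\end{theorem}
\begin{proof}
Use Lemma \ref{lem:step} with $u=\norm{s_t}$. From \eqref{value} and from the acceptance test,
\begin{equation}\label{key}
\theta_t\le2(\rho_t+a)\quad\text{for all }t,\qquad\qquad
\eta\sum_{t\in\cA}\norm{s_t}^3\le D.
\end{equation}

\emph{Step 1: every accepted step has $\theta_t\le\smax$.} The value $\sigma_t$ can increase in two ways. At a contraction, $\theta_t\le R$ by \eqref{key}, so the new value $\theta_{t+1}$ is at most $\max\{\shi,\Gamma R\}$ by Lemma \ref{lem:reject}(ii). At an acceptance with $\theta_t>\sigma_t$, we have $\norm{s_t}=\Delta_t\ge\Delta_0$. Then $\rho_t\le D/\Delta_0^3$, so the new value $\theta_t$ is at most $2(D/\Delta_0^3+a)$ by \eqref{key}. Thus $\sigma_t\le\smax$ for all $t$, and $\theta_t\le\sigma_{t+1}\le\smax$ for $t\in\cA$.

\emph{Step 2: acceptances are frequent.} Divide the iterations into \emph{phases} by cutting after each acceptance. By Lemma \ref{lem:reject}(i), only the first iteration of a phase can be an expansion, so its contractions are consecutive. If it has a $k$th contraction, then $\gamma^{k-2}\slo\le R$. This is trivial for $k=1$. For $k\ge2$, that contraction has $\gamma^{k-2}\slo\le\theta_t\le R$ by Lemma \ref{lem:reject}(ii). Therefore $\gamma^k\slo\le\Gamma R\le\smax$, that is, $k\le K_\cC-1$. So every phase ends with an acceptance and has at most $1+K_\cC$ iterations.

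\emph{Step 3: counting phases.} Both $x_t$ and $H_t$ are constant within a phase. For $t\in\cA$, Step 1 together with \eqref{grad} and \eqref{pair} gives
\[
\norm{\nabla P(x_{t+1})}\le(\smax+b)\norm{s_t}^2,\qquad -\xi_t\le\smax\norm{s_t}.
\]
A phase with $\norm{\nabla P}>\eps$ is therefore the first phase, or directly follows an accepted step longer than $(\eps/(\smax+b))^{1/2}$. A phase with $\xi_t<-\sqrt\eps/2$ ends with an accepted step longer than $\sqrt\eps/(2\smax)$. By \eqref{key} there are at most $K_\sigma$ steps of the first kind and $K_{\sigma,2}$ of the second. This proves \eqref{count}.

The next assertion follows from $\norm{H_t-\nabla^2P(x_t)}\le L_H\norm{y_t-y^*(x_t)}$. For the last one, repeat Step 3 with $\nabla^2P(x_t)\succeq-(\smax+C_2)\norm{s_t}I$, which holds for $t\in\cA$ by \eqref{hess}.
\end{proof}

Since the set in \eqref{count} is finite for every $\eps$, we get $\nabla P(x_t)\to0$, which is \cite[Theorem 4.10]{YX}. Counting only the phases with a large gradient gives the first order bound $(1+K_\sigma)(1+K_\cC)$.

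\begin{remark}[The constants]\label{rem:constants}
The bound printed in \cite[Theorem 4.15]{YX} is
\[
\mathcal K_2(\eps)=1+(K_\sigma'+K_{\sigma,2}+K_\Delta)(1+K_\cC).
\]
Here $K_\Delta=\lfloor D/(\eta\Delta_0^3)\rfloor$, and $K'_\sigma$ is $K_\sigma$ with $b+\Hl/2$ in place of $b$. The constant $\smax$ is there an unspecified upper bound for $\{\sigma_t\}$. Our proof works for the value above or any larger one. For these values the bound \eqref{count} is at most $\mathcal K_2(\eps)+K_\cC$. It is less than $\mathcal K_2(\eps)$ if $K_\Delta\ge1$ or $K'_\sigma>K_\sigma$, and the latter holds for all small $\eps$.

For an arbitrary upper bound $\smax$, the same proof gives \eqref{count} with the factor $2+K_\cC$. Indeed, $k$ consecutive contractions raise $\sigma_t$ to at least $\gamma^{k-1}\slo$, so $k\le K_\cC$.
\end{remark}

\begin{remark}[Keeping the model is compatible with accuracy]
Suppose a phase starts at a point with $\nabla P\ne0$, with model $(g,H)$. Consider its steps up to and including the first one, if any, that violates Assumption \ref{ass:model}(1). A step following a contraction has $\theta_t\le\smax$ by Step 1. Any other step has $\lambda_t=0$ or is at least as long as the initial radius of the phase. Since $\norm g\le\norm H\norm{s_t}+\theta_t\norm{s_t}^2$, all these lengths stay bounded away from zero as $y\to y^*$. So enough ascent steps at the start of the phase rule out a violation.
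\end{remark}

\section{Counterexamples}\label{sec:examples}
The examples below justify the three corrections and play no part in the proofs above. All have $n=m=1$ and satisfy Assumptions 2.1 and 4.1 of \cite{YX}.

\begin{example}[Changing the model after a rejected step]
Let $f(x,y)=P(x)-\frac12(y-x)^2$. Here $P$ is smooth and coercive, its first three derivatives are bounded, and $P(x)=x/2$ on $[-3,1]$. Take $\eta=\sigma_0=\slo=\shi=\frac12$, $\Delta_0=2$, and $N_t=N\ge1$ for all $t$. Put $q=(1-\eta_y)^N\in(0,1)$. In both runs below, as long as $x_t=x_0$,
\[
g_t=\tfrac12-q^{t+1}x_0,\qquad H_t=0,\qquad s_t=-\delta_t,\qquad
\theta_t=g_t/\delta_t^2,\qquad \rho_t=1/(2\delta_t^2).
\]

(a) Let $x_0=-1$ and $\delta_0=2$. Then $g_t$ decreases strictly to $\frac12$, and $\theta_0<\frac12$. Whenever $\theta_t<\frac12$, we have $\rho_t<\eta$, and (C1) gives $\delta_{t+1}^2=2g_t$. Hence $\theta_{t+1}=g_{t+1}/(2g_t)<\frac12$. Every iteration is a contraction.

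(b) Let $x_0=\frac12$ and $d_t=\prod_{j\ge0}g_{t+2j}/g_{t+2j+1}$. The ratios $g_t/g_{t+1}$ increase strictly to $1$ at a geometric rate. So $0<d_t<d_{t+1}<1$, and telescoping gives $d_td_{t+1}=2g_t$. Take $\delta_0=d_0$. If $\delta_t=d_t$, then $\rho_t>\frac12$ and $\theta_t=d_{t+1}/(2d_t)>\frac12$, so the radius is expanded to $2g_t/d_t=d_{t+1}$. Every iteration is an expansion.

In both runs $|y_t-y^*(x_t)|\le q$ and $|s_t|\ge1-q$. For large $N$, the accuracy conditions of \cite{YX} therefore hold with any prescribed $C_1,C_2,M_2>0$. Yet $P'(x_t)=\frac12$ for all $t$. So Assumption \ref{ass:model}(2) cannot be dropped for either kind of rejected step.
\end{example}

In the next two examples $f(x,y)=P(x)-y^2/2$, so $y_t=0$ and the model is exact.

\begin{example}[A late nonstationary iterate]
Theorem 4.15 of \cite{YX} asserts that $x_t$ is an SSP for all $t>\mathcal K_2(\eps)$. We refute this by Hermite interpolation, following the method of \cite{CGT10}. Fix an integer $T\ge1$, and let $s_t=2^{-\min\{t,|t-2T|\}}$, $x_0=0$ and $x_{t+1}=x_t+s_t$. On each interval $[x_t,x_{t+1}]$ let $P$ be the quintic determined by
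\[
P(x_j)=\sum_{i\ge j}s_i^3,\qquad P'(x_j)=-s_j^2,\qquad P''(x_j)=s_j\qquad(j=t,t+1).
\]
Extend it by $P(0)-x+\sqrt{1+x^2}-1$ for $x\le0$, and by $v^3/(1+v^2)$ for $v=x-\lim_t x_t\ge0$.

Since $s_{t+1}/s_t\in\{\frac12,2\}$, each quintic equals $P(x_t)+s_t^3\,p((x-x_t)/s_t)$ for one of two fixed polynomials $p$. Hence $P$ is $C^2$ and coercive, and $D$, $|P'|$, $|P''|$ and the Lipschitz constant of $P''$ are bounded independently of $T$. With $\delta_0=\Delta_0=2$, the algorithm takes the Newton steps $s_t$, which have $\lambda_t=0$ and $\rho_t=1$. So $\mathcal K_2(\frac12)$ is bounded independently of $T$, while $|P'(x_{2T})|=1$.
\end{example}

\begin{example}[The first phase]
Let $P(x)=\log(1+x^2)$, $x_0=\eps$, $\delta_0=\eps^2$ and $\Delta_0=1$. Fix the other parameters and let $\eps$ be small. Then $\lambda_0\sim2/\eps$ and $\rho_0\sim2/\eps^3$, so iteration $0$ is an expansion to $\delta_1=1$. All later iterations are accepted Newton steps $x\mapsto-2x^3/(1-x^2)$. Since $D\le\eps^2$, we have $K'_\sigma=K_{\sigma,2}=K_\Delta=0$ and $\mathcal K_2(\eps)=1$. But $P'(x_t)>\eps$ for both $t=0$ and $t=1$.
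\end{example}

\section{Conclusions}
The $\mathcal O(\eps^{-1.5})$ bounds for MINIMAX-TR and MINIMAX-TRACE follow from the same one-step estimate. For MINIMAX-TRACE, with the model kept after rejected steps, this estimate and a comparison of pairs bound both $\lambda_t/\norm{s_t}$ at acceptances and the time between them. The complexity bound and global convergence then follow by counting long steps.

\end{document}
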